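# Lower bounds for adaptive selection of Tikhonov regularized Fourier features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Fourier feature methods select $K$ frequencies from $J$ data points and fit the amplitudes by Tikhonov regularized least squares. Their known error bounds have the Monte Carlo order $K^{-1}+J^{-1/2}$. This work proves lower bounds that do not depend on how the frequencies are selected, for Tikhonov parameters of the size used in those bounds. For normally distributed data we construct a Schwartz function for which no frequencies of at most quasi-polynomial size improve either exponent.

The other results concern infinite data and a fixed Tikhonov parameter. For nonincreasing $\varepsilon_K$, some smooth periodic target and bounded density force an error of order at least $\varepsilon_K/K$, for all frequencies, if and only if $\sum_K\varepsilon_K/K<\infty$. For an exponential target and uniform data on a ball in dimension $d\ge2$, the best frequencies give the order $K^{-1-2/(d+1)}$. The distribution that minimizes the Monte Carlo constant gives only $K^{-1-2/(d+3)}$, and iterated resampling with a fixed random walk step cannot improve this order on average over the iterations.

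## 1. Introduction to lower bounds for Fourier features

Let $f$ be periodic and draw $K$ frequencies independently from a distribution $p$. With infinite data and Tikhonov parameter $\lambda$, the fitted Fourier feature network has expected squared error at most $(1+\lambda)C_p/K$, where $C_p=\sum_n|\hat f(n)|^2/p(n)$. This holds for every data distribution, and $C_p$ is smallest for $p_*\propto|\hat f|$.

Huang, Kammonen, Pandey, Sandberg, von Schwerin, Szepessy and Tempone [6] analyze a resampling method that reaches this constant asymptotically. They also prove a bound of order $K^{-1}+J^{-1/2}$ for $J$ noisy data points. In [6, Section 8.1] they observe that the best $K$-term approximation of a smooth function is far more accurate, and they relate the gap to the difficulty of finding the best frequencies.

We determine how much better frequencies can gain. The analysis has three ingredients:

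1. an identity, obtained by testing the normal equations with a Fourier multiplier, that holds for every set of frequencies;
2. multipliers that annihilate the target where the data lie, so that the identity bounds the error from below;
3. an upper bound for independent frequencies with no logarithmic loss, which shows that the lower bounds are sharp.

### 1.1 Formulation of the problem

Let $\rho$ be a probability density on $\mathbb R^d$. We write $\langle u,v\rangle=\int u\bar v\rho\,dx$, $\|u\|^2=\langle u,u\rangle$ and $\varphi_\omega(x)=e^{i\omega\cdot x}$. The coordinate vectors are $\mathbf e_1,\dots,\mathbf e_d$.

The data are $y_j=f(x_j)+\xi_j$, $j=1,\dots,J$, where the $x_j$ are independent with density $\rho$. The $\xi_j$ are independent and identically distributed, independent of the $x_j$, with mean zero and variance $s^2$. Given $\omega_1,\dots,\omega_K\in\mathbb R^d$, the network $\beta=\sum_k\hat\beta_k\varphi_{\omega_k}$ solves

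$$
\min_{\hat\beta\in\mathbb C^K}\Big(\frac1J\sum_{j=1}^J|y_j-\beta(x_j)|^2+\lambda|\hat\beta|^2+\lambda_2|\hat\beta|^4\Big),\qquad \lambda>0,\quad\lambda_2\ge0. \tag{1.1}
$$

For $J=\infty$ the first term means $\|f-\beta\|^2$. **Outside Section 4 we take $J=\infty$ and $\lambda_2=0$.** Put

$$
r=f-\beta,\qquad \mathcal R=\|r\|^2,\qquad F=\mathcal R+\lambda|\hat\beta|^2,\qquad Z=\sum_k|\hat\beta_k|,\qquad \tau=\frac\lambda K .
$$

Thus $\mathcal R$ is the generalization error. Since $|\beta(x)|\le Z\le K^{1/2}|\hat\beta|$, we have

$$
F\ge\mathcal R+\tau Z^2,\qquad \|f\|\le\mathcal R^{1/2}+Z,\qquad F\ge\frac{\tau}{1+\tau}\|f\|^2. \tag{1.2}
$$

The smallest error that frequency selection can reach is

$$
\mathcal R_K^*=\inf_{\omega_1,\dots,\omega_K\in\mathbb R^d}\mathcal R .
$$

A lower bound for $\mathcal R_K^*$ applies to resampling, to Metropolis sampling, to joint minimization of (1.1) over amplitudes and frequencies, and to an oracle that knows $f$.

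### 1.2 The multiplier identity

The normal equations are $\langle r,\varphi_{\omega_k}\rangle=\lambda\hat\beta_k$. For $m:\mathbb R^d\to\mathbb C$ let $m(D)\beta=\sum_km(\omega_k)\hat\beta_k\varphi_{\omega_k}$. Then

$$
\operatorname{Re}\langle r,m(D)\beta\rangle=\lambda\sum_{k=1}^K\operatorname{Re}m(\omega_k)\,|\hat\beta_k|^2. \tag{1.3}
$$

Suppose that $\operatorname{Re}m\ge1$ and $m(D)f=0$ on the support of $\rho$. An example is $m(D)=1-\partial_1$ with $f=e^{x_1}$. The left side of (1.3) then equals $-\operatorname{Re}\langle r,m(D)r\rangle$, which is quadratic in the residual. The right side is at least $\tau Z^2$. A quadratic form of the residual therefore has at least Monte Carlo size, wherever the frequencies are placed. Our task is to compare this form with $\mathcal R$, uniformly in the frequencies.

### 1.3 Paper structure and previous results

Section 2 contains the upper bound. The main results follow in Sections 3 to 6.

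- Theorem 3.1 concerns fixed $\lambda$, periodic targets and bounded densities. It improves the bound $\mathcal O(1/K)$ to summability in $K$, and shows that no more is true in general, even for the best frequencies.
- Theorem 4.1 concerns normally distributed data, with noise and with frequencies of at most quasi-polynomial size that may depend on the data. For $\lambda\gtrsim1+KJ^{-1/2}$ and one Schwartz function, the error is at least $(K^{-1}+J^{-1/2})^{1+o(1)}$ with high probability.
- Theorem 5.1 concerns $f=e^{-|x_1-1|}$ and uniform data on the unit ball, $d\ge2$, with $\lambda$ bounded below and $\tau$ small. It gives the exact orders $\tau^{1+2/(d+1)}$ for the best frequencies and $\tau^{1+2/(d+3)}$ for samples from $p_*$.
- Theorem 6.1 shows, in the same example, that the second order is a lower bound for the average error of iterated resampling, provided the random walk steps are not very large.

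Sampling of frequencies according to the fitted amplitudes was introduced in [7], combined with resampling in [8] and analyzed in [6]. The underlying Monte Carlo estimate goes back to Maurey and Barron [2]. Faster rates for random features are known under source conditions relative to a given kernel [14]. Lower bounds for nonlinear approximation, such as those in [16], come from the limited smoothness of the target. In our examples the target is smooth where the data lie.

The closest earlier work concerns boundary bias for a fixed kernel. Rice and Rosenblatt [13] and Utreras [18] showed that smoothing splines and Tikhonov regularization lose accuracy when the target violates natural boundary conditions. Hidden boundary conditions limit superconvergence of kernel interpolation in a similar way [9, 15]. Hou and Li [5] construct particular kernels with a large bias over Hölder classes, and [10] proves saturation for a fixed kernel.

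These results leave room for a kernel adapted to the target, which is what frequency selection supplies. As far as we know, lower bounds of nearly Monte Carlo order for one smooth target and all frequencies are new. Testing an equation with a derivative of its solution is the classical idea of Rellich [12].

Two restrictions are essential.

- The lower bounds come from the penalty. If $\lambda$ tends to zero rapidly, smooth functions can be approximated at spectral rates, with severely ill-conditioned matrices [11].
- Our densities have an edge or a Gaussian tail. For uniform data on the whole torus, Lemma 2.2 gives $\mathcal O(K^{-2})$ whenever $\sum_n|\hat f(n)|^2/p(n)^2<\infty$.

We leave open whether the iteration started from zero frequencies, with a fixed random walk step, attains the lower bound of Theorem 6.1.

## 2. The generalization error for independent frequencies

We use the operator notation of [1, 14]. For a distribution $p$ define $T:L^2(p)\to L^2(\rho)$ by $Ta=\int a(\omega)\varphi_\omega\,dp(\omega)$. Then $T^*v(\omega)=\langle v,\varphi_\omega\rangle$. Put

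$$
\Sigma=TT^*,\qquad \mathcal B(\tau)=\|\tau(\Sigma+\tau)^{-1}f\| .
$$

For $n$ independent frequencies from $p$, the choice $c_k=a(\omega_k)/n$ gives the Monte Carlo estimate

$$
\mathbb E\min_{c\in\mathbb C^n}\Big(\big\|g-\sum_kc_k\varphi_{\omega_k}\big\|^2+\lambda|c|^2\Big)\le\|g-Ta\|^2+\frac{1+\lambda}{n}\|a\|_{L^2(p)}^2 . \tag{2.1}
$$

If $f=Ta$ and $v\in L^2(\rho)$, then $f=\Sigma v+T(a-T^*v)$. The spectral theorem gives the standard bound

$$
\mathcal B(\tau)\le\tau\|v\|+\tau^{1/2}\|a-T^*v\|_{L^2(p)}. \tag{2.2}
$$

**Assumption 2.1.** The distribution $p$ has a positive density $p(\omega)$ with respect to a measure $\mu$, and there is a constant $A$ such that:

- (i) $\int|\langle v,\varphi_\omega\rangle|^2d\mu(\omega)\le A\|v\|^2$ for all $v\in L^2(\rho)$;
- (ii) for $\mu$-almost every $\omega$ there is $a_\omega$ with $\varphi_\omega=Ta_\omega$ and $\|a_\omega\|^2_{L^2(p)}\le A/p(\omega)$.

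We need two cases.

*The lattice.* Let $\rho$ be a bounded density on $[-\pi,\pi]^d$ and let $\mu$ be counting measure on the support of $p$ in $\mathbb Z^d$. The assumption holds with $A=(2\pi)^d\|\rho\|_\infty\ge1$, by Bessel's inequality and the choice $a_\omega=\mathbf 1_{\{\omega\}}/p(\omega)$.

*The axis.* Let the $x_1$-marginal of $\rho$ be bounded and supported in $[-1,1]$. Let $\mu$ be Lebesgue measure on $\mathbb R\mathbf e_1$, and suppose

$$
p(\omega)\le C(1+|\omega-\omega'|)^4p(\omega'),\qquad\omega,\omega'\in\mathbb R. \tag{2.3}
$$

Then (i) follows from Plancherel's theorem and Cauchy's inequality. For (ii), take $\chi(t)=\int\hat\chi(u)e^{iut}du$ in $C_c^\infty(\mathbb R)$ with $\chi=1$ on $[-1,1]$, and set $a_\omega(\omega')=\hat\chi(\omega'-\omega)/p(\omega')$. The constant $A$ depends only on the marginal and on the constant in (2.3).

**Lemma 2.2 (Comparison with the bias).** *Under Assumption 2.1, $K\ge2$ independent frequencies from $p$ satisfy*

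$$
\mathbb E\mathcal R\le\Big(1+\frac{3A\sqrt{1+\lambda}}{\lambda}\Big)^2\mathcal B(\tau)^2 .
$$

*Proof.* Let $\hat\Sigma=K^{-1}\sum_k\langle\cdot,\varphi_{\omega_k}\rangle\varphi_{\omega_k}$ and $P=\tau(\hat\Sigma+\tau)^{-1}$. Then $r=Pf$, and $\langle Pg,g\rangle$ is the minimum in (2.1) for these frequencies. With $w=(\Sigma+\tau)^{-1}f$ we have

$$
r=\tau w+P(\Sigma-\hat\Sigma)w .
$$

Split the indices into two sets $\mathcal K_1,\mathcal K_2$ whose sizes differ by at most one. Then $(\Sigma-\hat\Sigma)w=g_1+g_2$, where

$$
g_i=K^{-1}\sum_{k\in\mathcal K_i}\big(\Sigma w-\langle w,\varphi_{\omega_k}\rangle\varphi_{\omega_k}\big).
$$

Define $P_2$ like $P$, keeping only the terms of $\hat\Sigma$ with $k\in\mathcal K_2$. Then $P^2\le P\le P_2$, and $P_2$ is independent of $g_1$. The terms of $g_1$ are independent and centered, so

$$
\mathbb E\|Pg_1\|^2\le\mathbb E\langle P_2g_1,g_1\rangle\le\frac{|\mathcal K_1|}{K^2}\int|\langle w,\varphi_\omega\rangle|^2\,\mathbb E\langle P_2\varphi_\omega,\varphi_\omega\rangle\,p(\omega)\,d\mu(\omega).
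$$

By (2.1) and (ii), the inner expectation is at most $(1+\lambda)A/(|\mathcal K_2|p(\omega))$. Now (i) gives

$$
\mathbb E\|Pg_1\|^2\le2(1+\lambda)A^2K^{-2}\|w\|^2 .
$$

The same bound holds for $g_2$. Since $\|w\|/K=\mathcal B(\tau)/\lambda$, the triangle inequality completes the proof. ∎

## 3. Infinite amount of data and the summability criterion

**Theorem 3.1.** *Fix $d\ge1$ and $\lambda>0$.*

*(a) Let $\rho$ be a bounded density on $[-\pi,\pi]^d$, let $f$ be $2\pi$-periodic, and let $p$ be a distribution on $\mathbb Z^d$ with $C_p<\infty$. With $A=(2\pi)^d\|\rho\|_\infty$, the errors $\mathcal R_K$ for $K$ independent frequencies from $p$ satisfy*

$$
\sum_{K\ge2}\mathbb E\mathcal R_K\le\lambda\Big(1+\frac{3A\sqrt{1+\lambda}}{\lambda}\Big)^2C_p .
$$

*(b) Let $\varepsilon_K>0$ be nonincreasing with $\sum_K\varepsilon_K/K<\infty$. There are a $C^\infty$ density $\rho$ supported in $[-1,1]^d$ and a constant $c>0$ such that, if $f(x)=e^{x_1-1}$ on $[-1,1]^d$, then*

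$$
\mathcal R_K^*\ge\frac{c\lambda\varepsilon_K}{K}\qquad\text{for all sufficiently large }K.
$$

For example, the best frequencies may have an error of order at least $1/(K\log^2K)$, already for $d=1$. A lower bound of order $1/(K\log K)$ is impossible if $\sum_n|\hat f(n)|<\infty$ and $\rho$ is bounded.

*Proof.* **Step 1: summability.** Write $f=Ta$ with $a=\hat f/p$, so that $\|a\|_{L^2(p)}^2=C_p$. Let $\sigma_i$ be the positive eigenvalues of $\Sigma$, and let $f_i$ be the corresponding coefficients of $f$. Then

$$
\sum_{K\ge1}\mathcal B(\lambda/K)^2\le\sum_i|f_i|^2\int_0^\infty\frac{\lambda^2\,dt}{(t\sigma_i+\lambda)^2}=\lambda\sum_i\frac{|f_i|^2}{\sigma_i}\le\lambda C_p .
$$

Lemma 2.2 proves (a).

**Step 2: the density.** By Cauchy condensation we can choose $c_0>0$ so that the decreasing numbers $h_n=c_0(\varepsilon_{2^n}+n^{-2})$, $n\ge1$, have sum one. Let $t_n=\sum_{i<n}h_i$. Take a smooth nonincreasing $\theta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define

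$$
q(t)=\sum_{n\ge1}4^{-n}\theta\Big(\frac{|t|-t_n}{h_n}\Big),\qquad \rho(x)\propto\prod_{i=1}^dq(x_i).
$$

The series converges with all its derivatives, because $h_n\ge c_0n^{-2}$.

On $[t_i,t_{i+1}]$ we have $q\ge4^{-i-1}$ and $|q'|\le4^{-i}\|\theta'\|_\infty/h_i$. With $b_n=4\|\theta'\|_\infty/h_n$ it follows that $-q'\le b_nq$ on $(-\infty,t_{n+1}]$. The remaining variation of $q$ is $q(t_{n+1})\le4^{-n}$. Hence

$$
\int(-\partial_1\rho-b_n\rho)_+\,dx\le C4^{-n}. \tag{3.1}
$$

**Step 3: the lower bound.** Take arbitrary frequencies. Identity (1.3) with $m=1$ gives $F=\operatorname{Re}\langle r,f\rangle$. With $m(D)=\partial_1$ it gives $\operatorname{Re}\langle r,\partial_1\beta\rangle=0$. Since $\partial_1f=f$ in the cube,

$$
2F=2\operatorname{Re}\langle r,\partial_1r\rangle=-\int|r|^2\,\partial_1\rho\,dx. \tag{3.2}
$$

For $\tau\le1$, (1.2) shows that $|r|^2\le(1+Z)^2\le CF/\tau$ in the cube. So (3.1) and (3.2) imply

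$$
2F\le b_n\mathcal R+C4^{-n}F/\tau .
$$

Choose $n$ with $2^n\le K<2^{n+1}$. Then $4^{-n}/\tau\le4/(\lambda K)$, and the last term is at most $F$ for large $K$. By (1.2),

$$
\mathcal R\ge F/b_n\ge c\tau h_n\ge c\,c_0\tau\varepsilon_K .
$$

None of the constants depends on the frequencies. ∎

**Remark 3.2.** The target in (b) can be taken smooth and periodic. It can also be chosen with $|\hat f(n)|\asymp(1+|n|)^{-\ell}$ for any $\ell>d$, which is the regularity assumption in [6].

To see this, let $\eta\ne0$ be smooth, real, even and supported in $|x|\le1/2$. Let $g$ be the product of $\eta*\eta$ and the inverse Fourier transform of $(1+|\omega|^2)^{-\ell/2}$. Then $g$ is supported in the unit ball. Its transform is a positive multiple of $\hat\eta^2*(1+|\cdot|^2)^{-\ell/2}\asymp(1+|\omega|)^{-\ell}$. Now add a large multiple of the periodization of $g(x-\pi\mathbf e_1)$ to a smooth periodic target. The values in the cube do not change.

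For such targets the best $K$-term error is $\mathcal O(K^{1-2\ell/d})$ by [6, Section 8.1]. Part (b) shows that no choice of frequencies in (1.1) attains it in general.

## 4. Normally distributed data and a finite amount of data

In this section $\rho$ is the standard normal density, as in the regression experiments of [6]. Define

$$
f(x)=\sum_{n\ge1}2^{-n^2}\cos(4^nx_1)\,g_{2^n}(x),\qquad g_L=\rho*\big(e^{x_1/L}\mathbf 1_{|x|\le L}\big). \tag{4.1}
$$

Each Schwartz seminorm of $\cos(4^nx_1)g_{2^n}$ grows at most exponentially in $n$. Thus $f$ is a real Schwartz function. Put

$$
\mathcal E=K^{-1}+J^{-1/2}.
$$

For independent samples from $p_*$, with $\lambda\asymp K\mathcal E$ and $\lambda_2=K^2J^{-1/2}$, the bounds in [6, Sections 5 and 9] give $\mathbb E\mathcal R=\mathcal O(\mathcal E)$.

**Theorem 4.1.** *Let $f$ be given by (4.1) and let $\kappa>0$. There are $C,\mathcal E_0>0$, depending only on $d$, $\kappa$ and $s$, with the following property. If $\mathcal E\le\mathcal E_0$, then with probability at least $1-C/\log^2(1/\mathcal E)$ the solution of (1.1) satisfies*

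$$
\mathcal R\ge\mathcal E\exp\!\big(-C(\log\log(1/\mathcal E))^2\big), \tag{4.2}
$$

*simultaneously for all $\lambda\ge\kappa K\mathcal E$, all $\lambda_2\ge0$ and all frequencies with $|\omega_k|\le\exp(\log^2(1/\mathcal E))$. For $J=\infty$, (4.2) holds without an exceptional event and without a bound on the frequencies.*

In particular, the frequencies may come from any number of resampling steps on the same data, as long as they obey the stated bound.

*Proof.* We construct a multiplier that isolates and annihilates one term of (4.1), estimate the data error, and then apply the multiplier identity.

Choose $L=2^n$ with $\log(1/\mathcal E)\le L<2\log(1/\mathcal E)$. We take $\mathcal E_0$ small, and absorb constants into powers $L^C$. Let $\langle\cdot,\cdot\rangle_J$ and $\|\cdot\|_J$ denote the empirical inner product and norm. For $J=\infty$ they are those of $L^2(\rho)$, and $y=f$.

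**Step 1: the multiplier.** Define

$$
\Phi(x)=e^{iL^2x_1}L^d\rho(Lx),\qquad M(x)=(1+L^3x_1)\Phi(x).
$$

Convolution with these kernels has the symbols

$$
\psi(\omega)=e^{-|\omega-L^2\mathbf e_1|^2/(2L^2)},\qquad m(\omega)=\big(1-iL(\omega\cdot\mathbf e_1-L^2)\big)\psi(\omega),
$$

so $\operatorname{Re}m=\psi$. We claim that

$$
\sup_{|x|\le L/2}|M*f(x)|\le Ce^{-cL^2},\qquad|\Phi*f(0)|\ge\tfrac14\,2^{-n^2}. \tag{4.3}
$$

Expand the cosines in (4.1) into terms $\frac12 2^{-l^2}e^{\pm i4^lx_1}g_{2^l}$. We have $|\hat g_{2^l}(\omega)|\le C2^{ld}e^{-|\omega|^2/2}$. Every center $\pm4^l\mathbf e_1$ other than $L^2\mathbf e_1$ has distance at least $3L^2/4$ from $L^2\mathbf e_1$. Moreover, $\psi\le|m|\le1+L^2$ everywhere, and $|m|\le Ce^{-cL^2}$ when $|\omega-L^2\mathbf e_1|\ge3L^2/8$. The terms with these other centers therefore contribute $\mathcal O(e^{-cL^2})$ in total to either convolution, uniformly in $x$.

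In the remaining term write

$$
g_L=e^{1/(2L^2)}e^{x_1/L}-\rho*\big(e^{x_1/L}\mathbf 1_{|x|>L}\big).
$$

The subtracted function is at most $Ce^{-cL^2}$ for $|x|\le3L/4$, and at most $2e^{|x|/L}$ everywhere. It contributes $\mathcal O(e^{-cL^2})$ to either convolution on $|x|\le L/2$. Finally, for $u(x)=e^{(iL^2+1/L)x_1}$, Gaussian integration gives $\Phi*u=e^{1/(2L^4)}u$ and $M*u=0$. This proves (4.3).

Put $M_t(x)=M(x-t)$. For $|t|\le L$ we have $\rho(t+z)\le\rho(t)e^{L|z|}$, and consequently

$$
\int(1+|x|^2)|M_t(x)|^2\rho(x)\,dx\le L^C\rho(t),\qquad|t|\le L. \tag{4.4}
$$

**Step 2: the data error.** For $J<\infty$ define

$$
V(t)=|\langle y,M_t\rangle_J-\langle f,M_t\rangle|+\sup_{|\omega|\le e^{L^2}}|\langle\varphi_\omega,M_t\rangle_J-\langle\varphi_\omega,M_t\rangle| .
$$

We show that

$$
\mathbb EV(t)^2\le L^C\mathcal E^2\rho(t),\qquad|t|\le L. \tag{4.5}
$$

For the first term this is the variance of a sample mean, together with (4.4) and $J^{-1}\le\mathcal E^2$.

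For the second term, replace the ball of frequencies by an $\mathcal E$-net with at most $e^{CL^2}$ points. Since $|\varphi_\omega(x)-\varphi_{\omega'}(x)|\le|\omega-\omega'||x|$, the replacement error has mean square at most $L^C\mathcal E^2\rho(t)$ by (4.4). On the net we use Nemirovski's inequality [3]: independent centered vectors $X_j\in\mathbb R^N$, $N\ge3$, satisfy

$$
\mathbb E\Big\|\sum_jX_j\Big\|_\infty^2\le2e\log N\sum_j\mathbb E\|X_j\|_\infty^2 .
$$

Apply it to the centered real and imaginary parts of $\varphi_\omega(x_j)\overline{M_t(x_j)}/J$. The mean square of the maximum is at most $CL^2J^{-1}\|M_t\|^2$, which proves (4.5).

By Markov's inequality, with probability at least $1-CL^{-2}$,

$$
\int_{|t|\le L}\frac{V(t)^2}{\rho(t)}\,dt\le L^C\mathcal E^2,\qquad\|y\|_J\le L,\qquad\|\mathbf 1_{|x|>L/2}\|_J\le Ce^{-cL^2}. \tag{4.6}
$$

This event depends only on the data. For $J=\infty$ we put $V=0$, and (4.6) always holds. From now on we assume (4.6). Comparison with $\hat\beta=0$ in (1.1) gives

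$$
\|y-\beta\|_J\le L,\qquad Z\le L(\kappa\mathcal E)^{-1/2}. \tag{4.7}
$$

**Step 3: the identity.** We may assume $\mathcal R\le\mathcal E$. The first order conditions for (1.1) are

$$
\langle y-\beta,\varphi_{\omega_k}\rangle_J=(\lambda+2\lambda_2|\hat\beta|^2)\hat\beta_k .
$$

Arguing as in (1.3), and using $\psi\ge\psi^2$ and Cauchy's inequality, we get

$$
\operatorname{Re}\langle y-\beta,M*\beta\rangle_J\ge\lambda\sum_k\psi(\omega_k)|\hat\beta_k|^2\ge\kappa\mathcal E\,|\Phi*\beta(0)|^2 .
$$

Also $|\Phi*r(0)|^2\le\mathcal R\int|\Phi|^2/\rho\le L^Ce^{-L/2}$. Since $L=2^n$, this is negligible compared with $2^{-2n^2}$. Hence (4.3) yields

$$
\operatorname{Re}\langle y-\beta,M*\beta\rangle_J\ge\frac{\kappa\mathcal E}{64}\,2^{-2n^2}. \tag{4.8}
$$

**Step 4: comparison with the generalization error.** Write

$$
M*\beta=-M*(r\mathbf 1_{|t|\le L})+\Delta,\qquad\Delta=M*f-M*(r\mathbf 1_{|t|>L}).
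$$

By (4.3) and $|r|\le C+Z$, we have $|\Delta|\le C(1+Z)e^{-cL^2}$ on $|x|\le L/2$. Everywhere, $|\Delta|\le L^C(1+Z)$. Thus (4.6), (4.7) and $\mathcal E\ge e^{-L}$ give

$$
|\langle y-\beta,\Delta\rangle_J|\le\mathcal E^2 .
$$

For the main term let $U(t)=\langle y-\beta,M_t\rangle_J$. Then

$$
|\langle y-\beta,M*(r\mathbf 1_{|t|\le L})\rangle_J|=\Big|\int_{|t|\le L}\overline{r(t)}\,U(t)\,dt\Big|\le\mathcal R^{1/2}\Big(\int_{|t|\le L}\frac{|U|^2}{\rho}\,dt\Big)^{1/2}.
$$

We have $|U(t)|\le\mathcal R^{1/2}\|M_t\|+(1+Z)V(t)$. By (4.4), (4.6) and (4.7), the last integral is at most $L^C\mathcal E$. Combining these bounds with (4.8) gives

$$
\frac{\kappa\mathcal E}{64}\,2^{-2n^2}\le L^C(\mathcal R\mathcal E)^{1/2}+\mathcal E^2 .
$$

The last term can be absorbed on the left. Therefore $\mathcal R\ge\mathcal E\,2^{-4n^2}L^{-C}$. Since $n=\mathcal O(\log\log(1/\mathcal E))$, this is (4.2). ∎

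The obstruction is typical in the sense of Baire category.

**Corollary 4.2.** *Let $\rho$ be standard normal, $J=\infty$ and $\lambda_2=0$, and fix $\lambda>0$. For all targets in a dense $G_\delta$ subset of the Schwartz space,*

$$
\limsup_{K\to\infty}K^{1+\eta}\mathcal R_K^*=\infty\qquad\text{for every }\eta>0 .
$$

*Proof.* For given frequencies, the map from the target to $r$ is a linear contraction of $L^2(\rho)$. Hence $(\mathcal R_K^*)^{1/2}$ is a Lipschitz function of the target, and the sets

$$
O_i=\bigcup_{K\ge i}\{\mathcal R_K^*>K^{-1-1/i}\}
$$

are open. A function $f_0$ with $\hat f_0\in C_c^\infty$ contributes only $\mathcal O(e^{-cL^2})$ to the convolutions in (4.3). The preceding proof therefore applies, with other constants, to $f_0+tf$ for every $t\ne0$. These functions are dense and belong to every $O_i$. The set $\bigcap_iO_i$ has the stated properties. ∎

## 5. Exact rates for uniform data on a ball

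In this section and the next, $d\ge2$ and $\rho$ is uniform on the unit ball. We write $B_t=\{|x|\le t\}$ and $\gamma=(d+1)/2$. The target is

$$
f(x)=e^{-|x_1-1|}=\int_{\mathbb R}e^{-i\omega}e^{i\omega x_1}p_*(\omega)\,d\omega,\qquad p_*(\omega)=\frac1{\pi(1+\omega^2)} .
$$

The same exponential profile appears in the experiments of [6]. On the ball, $f=e^{x_1-1}$. The Cauchy distribution $p_*$ on the axis $\mathbb R\mathbf e_1$ has Monte Carlo constant $1$. No extension of $f$ from the ball has a smaller constant, because $f(\mathbf e_1)=1$.

**Theorem 5.1.** *Let $\lambda\ge\lambda_0>0$ and $\tau=\lambda/K\le\tau_0(d)$. With constants depending only on $d$ and $\lambda_0$,*

$$
\mathcal R_K^*\asymp\tau^{1+\frac2{d+1}},\qquad\mathbb E_{p_*}\mathcal R\asymp\tau^{1+\frac2{d+3}} .
$$

*Here $\mathbb E_{p_*}$ refers to $K\ge2$ independent frequencies from $p_*$. The first order is attained in expectation by independent frequencies from the density (5.5). Both lower bounds hold for every $\lambda>0$, with constants depending only on $d$.*

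Thus the distribution with the best Monte Carlo constant misses the best rate by a power of $K$. Both exponents tend to the Monte Carlo exponent as $d\to\infty$.

The proof uses two lemmas. The first says that the curvature of the sphere prevents a network from concentrating in a thin shell.

**Lemma 5.2 (Thin shells).** *For $0<h\le1/4$ and any finite sum $g=\sum_kc_k\varphi_{\omega_k}$,*

$$
\|g\|\le C\Big(\|g\mathbf 1_{B_{1-h}}\|+h^{\gamma/2}\sum_k|c_k|\Big),\qquad C=C(d).
$$

*Proof.* Choose a bounded $\theta$, supported in $[-2,0]$ and equal to $1$ on $[-1,0]$, with $\int t^i\theta(t)\,dt=0$ for $0\le i<d$. A suitable polynomial on $[-2,-1)$ achieves this. Put $\chi(x)=\theta((|x|-1)/h)$. If $\sigma$ is surface measure on the unit sphere, then

$$
\int\chi(x)e^{i\xi\cdot x}dx=h\int\theta(t)\Lambda(1+ht)\,dt,\qquad\Lambda(u)=u^{d-1}\int e^{iu\xi\cdot z}d\sigma(z).
$$

For smooth $b$, the stationary phase estimate [17, Chapter VIII] states that

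$$
\Big|\int b(z)e^{i\xi\cdot z}d\sigma(z)\Big|\le C_b(1+|\xi|)^{-(d-1)/2}.
$$

It gives $|\Lambda^{(i)}(u)|\le C(1+|\xi|)^{i-(d-1)/2}$ for $1/2\le u\le1$ and $0\le i\le d$. Use either the case $i=0$, or Taylor's formula and the vanishing moments. We obtain

$$
\Big|\int\chi e^{i\xi\cdot x}dx\Big|\le Ch(1+|\xi|)^{-(d-1)/2}\min\{1,h(1+|\xi|)\}^d\le Ch^\gamma .
$$

Expanding $|g|^2$ now shows that $\big|\int\chi|g|^2dx\big|\le Ch^\gamma(\sum_k|c_k|)^2$. The function $\chi$ is bounded, equals one on $B_1\setminus B_{1-h}$ and vanishes outside $B_1$. The lemma follows. ∎

We replace $1-\partial_1$ by a difference operator. Let $q_1=e^{-h}$ and $q_2=\dots=q_d=1$, and set

$$
m(D)u(x)=\sum_{l=1}^d\big(u(x)-q_lu(x+h\mathbf e_l)\big),\qquad m(\omega)=\sum_{l=1}^d\big(1-q_le^{ih\omega\cdot\mathbf e_l}\big).
$$

This operator annihilates $e^{x_1}$. For $h\le1$, the function $\psi=\operatorname{Re}m$ satisfies $h/2\le\psi\le2d$. Since $|1-z|^2\le2\operatorname{Re}(1-z)$ for $|z|\le1$, we also have

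$$
|m(\omega)|^2\le2d\,\psi(\omega),\qquad|1-e^{ih\omega\cdot\mathbf e_l}|\le\sqrt{2\psi(\omega)}+h\le3\sqrt{\psi(\omega)}. \tag{5.1}
$$

Define

$$
\Psi=\frac1K\sum_k\psi(\omega_k),\qquad S=\sum_k\psi(\omega_k)|\hat\beta_k|,\qquad Q=K\sum_k\psi(\omega_k)|\hat\beta_k|^2 .
$$

Cauchy's inequality gives $S^2\le Q\Psi$.

**Lemma 5.3 (Estimate for arbitrary frequencies).** *For $\tau\le1$, $0<h\le(4d)^{-2}$ and all frequencies,*

$$
\tau Q\le C\mathcal R\Big(1+\frac{h^\gamma\Psi}{\tau}\Big) \tag{5.2}
$$

*and*

$$
\mathcal R\ge\frac{c\,\tau h}{1+h^\gamma\Psi/\tau}. \tag{5.3}
$$

*The constants depend only on $d$.*

*Proof.* Let $g=m(D)\beta$. On $B_{1-h}$ we have $g=-m(D)r$, and all the shifted points lie in $B_1$. Hence

$$
\|g\mathbf 1_{B_{1-h}}\|\le2d\,\mathcal R^{1/2}. \tag{5.4}
$$

Consider the $2d$ vectors $z=\pm3dh\,\mathbf e_l$. A point $x\in B_1\setminus B_{1-h}$ has a coordinate of modulus at least $1/(2\sqrt d)$. For one of these vectors, therefore,

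$$
|x+z|^2\le1-3\sqrt d\,h+9d^2h^2\le(1-h)^2 .
$$

With $g_z=g-g(\cdot+z)$, this and (5.4) give

$$
\|g\|\le C\mathcal R^{1/2}+\sum_z\|g_z\| .
$$

By (5.4), the restriction of $g_z$ to $B_{1-(3d+1)h}$ has norm at most $C\mathcal R^{1/2}$. The amplitudes of $g_z$ are $(1-e^{i\omega_k\cdot z})m(\omega_k)\hat\beta_k$. By (5.1), the sum of their moduli is at most $CS$. Lemma 5.2, with $(3d+1)h$ in place of $h$, now yields

$$
\|g\|\le C(\mathcal R^{1/2}+h^{\gamma/2}S).
$$

Identity (1.3) says that $\tau Q=\operatorname{Re}\langle r,g\rangle$. Thus

$$
\tau Q\le C\mathcal R+C(h^\gamma\mathcal R\,Q\Psi)^{1/2},
$$

and Young's inequality gives (5.2). Finally, $Q\ge hZ^2/2$, and $\|f\|^2\le2\mathcal R+2Z^2$ by (1.2). Together with (5.2), these inequalities give (5.3). ∎

*Proof of Theorem 5.1.* **Step 1: the lower bounds.** Take $h=\tau^{1/\gamma}$ in (5.3) and use $\Psi\le2d$. This gives $\mathcal R_K^*\ge c\tau^{1+1/\gamma}$.

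For samples from $p_*$ we have $\mathbb E\Psi=1-e^{-2h}\le2h$. Take $h=\tau^{1/(\gamma+1)}$ and apply Jensen's inequality to (5.3). This gives $\mathbb E_{p_*}\mathcal R\ge c\tau^{1+1/(\gamma+1)}$.

**Step 2: the upper bound for $p_*$.** The $x_1$-marginal $\rho_1$ of $\rho$ satisfies $\rho_1(1-t)\asymp t^{\gamma-1}$ for $0<t\le1$. Let $v_h$ be the indicator of the cap $\{x_1\ge1-h\}$, divided by its probability. Then

$$
\|v_h\|^2\le Ch^{-\gamma},\qquad|e^{-i\omega}-T^*v_h(\omega)|\le\min(2,h|\omega|).
$$

So (2.2) gives $\mathcal B(\tau)^2\le C(\tau^2h^{-\gamma}+\tau h)$. Choose $h=\tau^{1/(\gamma+1)}$. The density $p_*$ satisfies (2.3), and Lemma 2.2 applies.

**Step 3: a better distribution.** We use a Wiener–Hopf factorization to represent $f$ on the ball with a heavier frequency tail. Let $h=\tau^{1/\gamma}$ and define the measure

$$
d\nu(t)=h^{1/2}\,d\delta_0(t)+w(t)\,dt,\qquad w(t)=\frac{t^{-1/3}e^{-t/h^{1/4}}}{\Gamma(2/3)\,h^{1/6}}\,\mathbf 1_{t>0}.
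$$

Its transform is

$$
W(z)=\int e^{izt}d\nu(t)=h^{1/2}+(1-ih^{1/4}z)^{-2/3},\qquad\operatorname{Im}z\ge0 .
$$

The second term has argument in $(-\pi/3,\pi/3)$. Therefore

$$
|W(z)|\asymp h^{1/2}+|1-ih^{1/4}z|^{-2/3},
$$

and $1/W$ is bounded and analytic in the upper half plane. On the axis $\mathbb R\mathbf e_1$ take the density

$$
p(\omega)=\frac1{Y_h(1+\omega^2)|W(\omega)|^2}. \tag{5.5}
$$

It satisfies (2.3) uniformly in $h$. Splitting the integral at $|\omega|=1/h$ shows that the normalizing constant obeys

$$
Y_h\le C\int\frac{\min\{h^{-1},\,1+h^{1/3}|\omega|^{4/3}\}}{1+\omega^2}\,d\omega\le C .
$$

Put $c_h=Y_hW(i)/\pi\le C$ and $a(\omega)=c_he^{-i\omega}W(\omega)$. For $t=1-x_1\ge0$, the relation $\overline{W(\omega)}=W(-\omega)$ and the residue at $i$ give

$$
Ta(x)=\frac{W(i)}\pi\int\frac{e^{i\omega t}}{(1+\omega^2)W(\omega)}\,d\omega=e^{-t}.
$$

Hence $Ta=f$ on the ball.

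Choose

$$
v(x)=c_h\frac{w(1-x_1)}{\rho_1(x_1)}\,\mathbf 1_{[h,1]}(1-x_1).
$$

Then $T^*v(\omega)=c_he^{-i\omega}\int_h^1e^{i\omega t}w(t)\,dt$. It follows that

$$
|a-T^*v|\le c_h\Big(\nu([0,h])+\int t^2d\nu\Big)\le Ch^{1/2}.
$$

Since $\gamma\ge3/2>4/3$, we also have

$$
\|v\|^2\le Ch^{-1/3}\int_h^1t^{1/3-\gamma}\,dt\le Ch^{1-\gamma}.
$$

Now (2.2) gives $\mathcal B(\tau)^2\le C(\tau^2h^{1-\gamma}+\tau h)\le C\tau^{1+1/\gamma}$. Lemma 2.2 completes the proof. ∎

## 6. A lower bound for the resampling iterations

Repeated resampling need not keep the frequencies close to $p_*$, so it might conceivably find a distribution as good as (5.5). We show that it cannot stay at such a distribution.

Keep the setting of Section 5 and put

$$
h=\tau^{2/(d+3)} .
$$

Let $\omega[j]\in(\mathbb R^d)^K$, $j=1,2,\dots$, be the successive frequency sets for which (1.1) is solved. A subscript $j$ refers to that solution. Assume that

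$$
\omega_k[j+1]=\omega_{I_k}[j]+\zeta_k,
$$

where, for some $\kappa\ge1$:

- **(R)** Given the past, $\mathbb P(I_k=i)\le\kappa|\hat\beta_i[j]|/Z_j$. Nothing is required if $Z_j=0$.
- **(W)** Given the past and $I_k$, the step $\zeta_k$ has mean zero and $\mathbb E|\zeta_k|^2\le1/h$.

The networks fitted inside the loop of [6, Algorithm 1] satisfy these conditions with $\kappa=1$, for every step size $\delta\le(dh)^{-1/2}$. This includes any fixed $\delta$ when $\tau$ is small. Condition (R) also allows a cutoff that retains at least the fraction $1/\kappa$ of $Z_j$.

**Theorem 6.1.** *Let $\tau\le\tau_0(d)$. There are $c,C>0$, depending only on $d$, such that the following hold.*

*(a) Under (R) and (W), for all initial frequencies, all $j_0\ge0$ and all $N\ge\log(1/\tau)$,*

$$
\frac1N\sum_{j=j_0+1}^{j_0+N}\mathbb E\mathcal R_j\ge c\kappa^{-2}\,\tau^{1+\frac2{d+3}} .
$$

*(b) Start with independent samples from $p_*$. Resample independently with probabilities $|\hat\beta_i|/Z$, without cutoff and with $\zeta_k=0$. Then*

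$$
\mathbb E\mathcal R_j\le C\tau^{1+\frac2{d+3}}\qquad\text{for }1\le j\le\lambda h .
$$

Part (b) shows that the order in (a) is attained when $\lambda h\ge N$. The idea of (a) is that an unusually small error makes resampling reduce $\Psi$. This cannot go on for long, because $\Psi\ge h/2$.

*Proof.* **Step 1: one iteration.** We have $h^\gamma/\tau=1/h$ and $\Psi\ge h/2$. So (5.2) gives

$$
S^2\le Q\Psi\le C\,\frac{\mathcal R}{\tau h}\,\Psi^2. \tag{6.1}
$$

The Hessian of $\psi$ has norm at most $h^2$. By (W) and Taylor's formula, a step from $\omega$ satisfies

$$
\mathbb E\psi(\omega+\zeta_k)\le\psi(\omega)+h/2\le2\psi(\omega).
$$

Suppose that $\mathcal R_j\le\|f\|^2/4$. Then $Z_j\ge\|f\|/2$ by (1.2), and (R) gives $\mathbb E[\Psi_{j+1}\mid\text{past}]\le2\kappa S_j/Z_j$. By (6.1),

$$
\mathbb E[\Psi_{j+1}\mid\text{past}]\le C_1\kappa\Big(\frac{\mathcal R_j}{\tau h}\Big)^{1/2}\Psi_j. \tag{6.2}
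$$

If $\mathcal R_j>\|f\|^2/4$, then (6.2) still holds after enlarging $C_1$. Indeed, $\Psi_{j+1}\le2d\le4d\Psi_j/h$ and $(\tau h)^{1/2}\le h$.

**Step 2: many iterations.** By (5.3) and $\mathcal R_j\le\|f\|^2$, all the logarithms below are integrable. Jensen's inequality and (6.2) give

$$
\mathbb E\log\Psi_{j+1}-\mathbb E\log\Psi_j\le\frac12\log\frac{C_1^2\kappa^2\,\mathbb E\mathcal R_j}{\tau h}.
$$

Sum over $j=j_0+1,\dots,j_0+N$. Since $h/2\le\Psi\le2d$, the sum on the left is at least $\log(h/(4d))$. Concavity of the logarithm then yields

$$
\frac1N\sum_{j=j_0+1}^{j_0+N}\mathbb E\mathcal R_j\ge\frac{\tau h}{C_1^2\kappa^2}\Big(\frac h{4d}\Big)^{2/N}.
$$

For $N\ge\log(1/\tau)$ the last factor is bounded below by a positive constant. This proves (a).

**Step 3: the upper bound.** The Monte Carlo estimate (2.1) gives $\mathbb EF_1\le\tau(1+1/\lambda)$. Apply (2.1) again, conditionally on the past. Use the resampling distribution, and the function $a$ of constant modulus $Z_j$ that represents the $j$th network. This gives

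$$
\mathbb E[F_{j+1}\mid\text{past}]\le\mathcal R_j+\frac{1+\lambda}KZ_j^2\le\Big(1+\frac1\lambda\Big)F_j .
$$

The bound is trivial if $Z_j=0$. For $j\le\lambda h$ we conclude that

$$
\mathbb EF_j\le\tau e^h\le\tau(1+2h). \tag{6.3}
$$

Let $v_h$ be the normalized cap from Step 2 in the proof of Theorem 5.1. For any frequencies,

$$
Z\ge\operatorname{Re}\langle\beta,v_h\rangle\ge1-h-\|v_h\|\mathcal R^{1/2}.
$$

Use $Z^2\ge2Z-1$ in (1.2), followed by Young's inequality and $\tau^2\|v_h\|^2\le C\tau h$. We find

$$
F\ge\mathcal R+\tau(1-2h)-2\tau\|v_h\|\mathcal R^{1/2}\ge\frac{\mathcal R}2+\tau-C\tau h .
$$

Together with (6.3), this gives $\mathbb E\mathcal R_j\le C\tau h$. ∎

Step 3 uses the familiar relation between reweighted ridge penalties and the squared $\ell^1$ norm [4].
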